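# Uniform Convergence with Square-Root Lipschitz Loss: Arbitrary Labels and the Optimal Constant beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dai, Koehler and Srebro proved an optimistic rate with leading constant one for square-root Lipschitz losses, assuming Gaussian features, a multi-index model for the labels, and a VC condition on the loss. We prove this rate for arbitrary labels, with no VC condition, and for non-Gaussian features. The features may be any Lipschitz image of a Gaussian vector, or may have independent, possibly discrete, coordinates. For i.i.d. coordinates we determine the optimal leading constant exactly: it is the best constant in a one-dimensional entropy inequality. It equals $1$ for Gaussian features and $1/\sqrt{\log 2}$ for random signs. The bound holds above a sample-size threshold that is not explicit, but is independent of the dimension, the class, the loss and the label distribution.

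## 1 Introduction

A predictor that interpolates noisy labels has zero training error and a test error bounded away from zero. Uniform convergence can certify that such a predictor is consistent only if the bound has the right leading constant. Zhou et al. (2023, Theorem 1) gave such a bound for every loss whose square root is $\sqrt H$-Lipschitz:
$$(1-\epsilon)L(w)\le\Big(\sqrt{\hat L(w)}+\sqrt{H/n}\;C(w)\Big)^2.\tag{1}$$
Here $L$ and $\hat L$ are the test and training errors, and $C$ is a complexity of Gaussian-width type.

Their proof conditions on the few directions that determine the label and applies Gordon's comparison theorem in the remaining directions. It therefore needs both Gaussian features and a multi-index label. They ask for an extension to non-Gaussian data and suggest worst-case Rademacher complexity as a possible route.

In this paper we remove the multi-index and VC assumptions, relax Gaussianity, and replace hypercontractivity by uniform integrability (Theorem 1). The label may be any function of all the features and of additional randomness. Neither the loss nor the class has to be convex, and the predictions need not be approximately Gaussian. For i.i.d. coordinates we also prove a matching converse (Theorem 2). The case of random signs shows that (1) is false in general if its complexity term is the Gaussian width with matching covariance, or the worst-case Rademacher complexity.

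This generality has a cost. We obtain (1) for each fixed $\epsilon$ once $n$ exceeds a threshold that comes from a compactness argument. For Gaussian multi-index data, the explicit remainder of Zhou et al. (2023) remains more informative.

## 2 Related Work

**Optimistic rates.** Srebro et al. (2010) proved distribution-free optimistic rates for smooth losses, with large constants and logarithmic factors. Constant one was obtained for Gaussian linear regression by Koehler et al. (2021), and for Gaussian multi-index models by Zhou et al. (2022, 2023). The last paper is the closest to ours.

**Universality and Gaussian comparison.** Universality theorems transfer Gaussian formulas to other designs when the relevant predictions obey a central limit theorem (Montanari and Saeed, 2022; Hu and Lu, 2023; Han and Shen, 2023). Their labels depend on few directions. Yaakoubi et al. (2026) study the breakdown of universality in convex problems. For Gaussian designs, recent work extends min-max comparison to matrix variables (Ghane et al., 2026; arXiv:2612.20278). The second of these papers also uses the Ghirlanda–Guerra identities.

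**Spin glasses.** Our interpolation follows Guerra (2003) and Franz and Leone (2003). We use the identities of Ghirlanda and Guerra (1998), the cascades of Ruelle (1987), and the ultrametricity theorem of Panchenko (2013a). Panchenko (2013c) showed that these identities make the contents of the clusters of a Gibbs measure independent of their weights. Our Lemma 3 is a finite version of that idea.

## 3 Problem Formulation

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is any measurable space. Let $f:\mathbb R\times\mathcal Y\to\mathbb R_{\ge0}$ be a measurable loss such that $\sqrt{f(\cdot,y)}$ is $\sqrt H$-Lipschitz for every $y$. Put
$$\hat L(w)=\frac1n\sum_{i=1}^nf(\langle w,x_i\rangle,y_i),\qquad L(w)=\mathbb Ef(\langle w,x\rangle,y).$$

**Definition 1.** For a law $\pi$ on $\mathbb R$, let $\sigma(\pi)\in[0,\infty]$ be the infimum of the $\sigma\ge0$ such that
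$$\|\varphi\|_{L^2(\pi)}\le\|\varphi\|_{L^2(\nu)}+\sigma\sqrt{2\,\mathrm{KL}(\nu\|\pi)}\tag{2}$$
for every law $\nu$ with finite relative entropy and every 1-Lipschitz $\varphi\ge0$.

This constant is finite for every bounded law (Proposition 1). We make two assumptions.

**(A) Features.** We have $x=Az$ for a matrix $A$ and a centered random vector $z$ of one of two kinds:

- **(A1)** the coordinates of $z$ are independent, and the law $\pi_j$ of each satisfies $\sigma(\pi_j)\le1$;
- **(A2)** $z=T(g)$, where $g$ is a standard Gaussian vector of any dimension and $T$ is 1-Lipschitz.

**(B) Uniform integrability**, with parameters $\epsilon\in(0,1)$ and $\tau\ge1$. Every predictor $w$ under consideration has $L(w)<\infty$ and
$$\mathbb E\min\{f(\langle w,x\rangle,y),\,\tau L(w)\}\ge(1-\epsilon/2)L(w).$$

Write $\Sigma=AA^T$. This matrix dominates the covariance of $x$, and equals it when $z$ is standard Gaussian. By the contraction theorem of Caffarelli (2000), (A2) includes every centered density $e^{-U}$ with $\nabla^2U\succeq\Sigma^{-1}$.

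The hypercontractivity assumption $(\mathbb Ef^4)^{1/4}\le\tau_0\,\mathbb Ef$ of Zhou et al. (2023) implies (B) for every $\epsilon$, with $\tau=(2\tau_0^4/\epsilon)^{1/3}$. Any moment of order greater than one would also suffice.

Throughout, $\gamma$ is a standard Gaussian vector, and the Gaussian widths are
$$W(\mathcal K)=\mathbb E\sup_{w\in\mathcal K}\langle w,\gamma\rangle,\qquad W_\Sigma(\mathcal K)=W(A^T\mathcal K).$$

## 4 Optimistic Rate

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $\tau\ge1$ there is $n_0(\epsilon,\tau)$ with the following property. Suppose that (A) holds, that (B) holds on a set $\mathcal K\subseteq\mathbb R^d$, and that $n\ge n_0$. Put $\lambda=10^{-5}\epsilon^4/\tau^2$. Then with probability at least $1-e^{-\lambda n}$, every $w\in\mathcal K$ satisfies*
$$(1-\epsilon)L(w)\le\Big(\sqrt{\hat L(w)}+\sqrt{H/n}\;W_\Sigma(\mathcal K)\Big)^2.\tag{3}$$

The proof gradually replaces the samples by a Gaussian linear field. It compares the effect of one sample and of the field on a Gibbs measure over predictors. After a small perturbation, this measure is described by a highly branching tree whose sibling increments are nearly orthogonal. Averages over siblings then concentrate uniformly over all Lipschitz losses at once. This uniformity is why the label may depend on the features in any way.

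Theorem 1 of Zhou et al. (2023) also allows a mean, a bias, a complexity that varies with $w$, and a free subspace of dimension $k$. The exponential probability in (3) recovers these over a range that can be exponentially large in $n/(k+2)$.

**Corollary 1.** *Let $x=\mu+Az$ with $z$ as in (A), and assume (B) for all affine predictors $(w,b)$. Fix a norm $\|\cdot\|$, a matrix $Q$ with $\operatorname{rank}(I-Q)\le k$, and $M>0$. Put $C(w)=\|w\|\,\mathbb E\|Q^TA\gamma\|_*$. If $n\ge n_0$, then with probability at least $1-e^{-\lambda n/2}$,*
$$\sqrt{(1-\epsilon)L(w,b)}\le\sqrt{\hat L(w,b)}+\sqrt H\Big(\frac{C(w)}{\sqrt n}+12Me^{-\lambda n/(2k+4)}\Big)$$
*for all $(w,b)$ such that $\|A^T(I-Q)w\|_2$, $|\langle w,\mu\rangle+b|$ and $\sqrt{L(w,b)/H}$ are at most $M$.*

## 5 Applications

### 5.1 Benign Overfitting in Phase Retrieval with Arbitrary Labels

Let $f(\hat y,y)=(|\hat y|-y)^2$ with $y\ge0$, and let $\hat w$ be an interpolant of minimal Euclidean norm. Let $\Sigma_2$ be $\Sigma$ with its $k$ largest eigenvalues set to zero.

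**Corollary 2.** *Consider a sequence of problems with $x\sim\mathcal N(0,\Sigma)$ and arbitrary labels, in which hypercontractivity holds for all $(w,b)$ with a fixed $\tau_0$. Let $w^\sharp$ satisfy $L(w^\sharp)=O(1)$, and suppose that*
$$k\log n=o(n),\quad \frac{\operatorname{Tr}(\Sigma_2)^2}{\operatorname{Tr}(\Sigma_2^2)}=\omega(n),\quad \|w^\sharp\|_2^2\operatorname{Tr}\Sigma_2=o(n),\quad \|\Sigma\|_{op}\le n^{O(1)}\operatorname{Tr}\Sigma_2.$$
*Then $L(\hat w)\le L(w^\sharp)+o_P(1)$.*

Here $k$ describes only the spectrum of $\Sigma$. The label may depend on every direction.

### 5.2 Sparse Predictors on Neural Network Features

Let $x=h(g)-\mathbb Eh(g)$, where $h$ is a fixed $\Lambda$-Lipschitz network of any depth and width. The label may be any noisy function of the input $g$. If (B) holds on the $\ell_1$ ball of radius $\rho$, then Theorem 1 gives, on that ball,
$$\sqrt{(1-\epsilon)L(w)}\le\sqrt{\hat L(w)}+\Lambda\rho\sqrt{2H\log(2d)/n}.$$
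This class contains single neurons, whose outputs need not be close to Gaussian.

## 6 On Gaussian Universality

For i.i.d. coordinates, the constant given by Theorem 1 cannot be improved for any coordinate law.

**Theorem 2.** *Let $\pi$ be a centered law with finite variance, and let $0<\sigma<\infty$. For features $x\sim\pi^{\otimes d}$, the following are equivalent.*

1. *The conclusion of Theorem 1 holds with $\sigma W(\mathcal K)$ in place of $W_\Sigma(\mathcal K)$, for all $\epsilon,\tau,d$ and all classes, labels and losses satisfying (B).*
2. *$\sigma\ge\sigma(\pi)$.*

**Proposition 1.** *We have $\sigma(\mathcal N(0,1))=1$ and $\sigma(\mathrm{Unif}\{\pm1\})=1/\sqrt{\log2}\approx1.201$. If $\pi$ is supported on an interval of length $b$, then $\sigma(\pi)\le b$.*

Random signs have identity covariance and are 1-sub-Gaussian, yet their optimal constant exceeds the Gaussian one.

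They also rule out (1) with worst-case Rademacher complexity. Take the square loss, $y=-1$, $d=3^n$, and the coordinate predictors $\mathcal K=\{e_1,\dots,e_d\}$. With probability tending to one, some coordinate equals $-1$ on the whole sample. That predictor has $\hat L=0$ and $L=2$, whereas the worst-case Rademacher complexity of the class is at most $1$.

## 7 Conclusion

The sharp optimistic rate requires no model for the labels. It holds with constant one for 1-Lipschitz images of Gaussian vectors, and with the optimal constant $\sigma(\pi)$ for i.i.d. coordinates. We do not know the best dependence of $n_0$ on $\epsilon$ and $\tau$.

## A Organization of the Appendices

Appendix B establishes the properties of the features that we need and states the results that we cite. Appendix C proves Theorem 1, first for finite classes and then in general. Appendix D proves the corollaries, and Appendix E proves the results of Section 6.

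Except in Appendix D, $C$ denotes an absolute constant and $\|\cdot\|$ is the Euclidean norm. We write $\mathsf W_1$ for the Wasserstein-1 distance.

## B Preliminaries

### B.1 Properties of the Features

As in Bobkov and Götze (1999), inequality (2) has a dual form. We have
$$-\log\mathbb E_\pi e^{-\theta\varphi^2}=\min_\nu\{\theta\,\mathbb E_\nu\varphi^2+\mathrm{KL}(\nu\|\pi)\},\qquad \inf_{\theta>0}(\theta^{-1}+2\sigma^2)(\theta a^2+\kappa)=(a+\sigma\sqrt{2\kappa})^2.$$
Hence (2) holds for all $\nu$ if and only if
$$\mathbb E_\pi e^{-\theta\varphi^2}\le\exp\Big(-\frac{\mathbb E_\pi\varphi^2}{\theta^{-1}+2\sigma^2}\Big)\quad\text{for all }\theta>0.\tag{4}$$
The standard Gaussian law in any dimension satisfies $\mathsf W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996). It therefore satisfies (2) and (4) with $\sigma=1$.

Write $U\preceq_{cx}U'$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for every convex $\Phi$.

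**Lemma 1.** *Let $z$ satisfy (A1) or (A2).*

*(i) For every vector $e$, every $\theta>0$ and every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R_{\ge0}$,*
$$\mathbb E\exp\big(-\theta\varphi(\langle e,z\rangle)^2\big)\le\exp\Big(-\frac{\mathbb E\varphi(\langle e,z\rangle)^2}{\theta^{-1}+2\|e\|^2}\Big).$$
*Moreover $\mathbb E\exp\langle e,z\rangle\le\exp(\|e\|^2/2)$, and so $\mathbb E\langle e,z\rangle^2\le\|e\|^2$.*

*(ii) Suppose that $\|e_i\|\le2$ and $\|N^{-1}\sum_{i\le N}e_ie_i^T\|_{op}\le\kappa\le1$. For any 1-Lipschitz functions $\psi_i$,*
$$\operatorname{Var}\Big(\frac1N\sum_{i\le N}\psi_i(\langle e_i,z\rangle)\Big)\le C\sqrt\kappa.$$

*(iii) For every $\eta>0$ there is $\alpha(\eta)>0$ such that independent copies $z_i$ of $z$ satisfy $\sum_iu_iz_i\preceq_{cx}(1+\eta)\gamma$ whenever $\|u\|\le1$ and $\|u\|_\infty\le\alpha$.*

*Proof.* (i) Under (A2), apply (4) to the $\|e\|$-Lipschitz function $g\mapsto\varphi(\langle e,T(g)\rangle)$. Under (A1), apply (4) one coordinate at a time. Integrating out coordinate $j$ replaces the function by its $L^2$ norm in that coordinate and increases $\theta^{-1}$ by $2e_j^2$. It does not increase the Lipschitz constants in the other coordinates.

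For the second claim, take $\varphi=F+M$ with $F$ bounded and 1-Lipschitz, set $\theta=1/(2M)$, and let $M\to\infty$. This gives $\mathbb E\exp(-F)\le\exp(-\mathbb EF+\|e\|^2/2)$. Apply it to truncations of $F(t)=-t$ and use Fatou's lemma.

(ii) The average is a $\sqrt\kappa$-Lipschitz function of $z$. Under (A2), the Gaussian Poincaré inequality suffices.

Under (A1), convolve each $\psi_i$ with the uniform law on $[-h,h]$. This changes it by at most $h$ and makes its derivative $1/h$-Lipschitz. Let $F$ be the smoothed average and put $a_j=N^{-1}\sum_ie_{ij}^2$. Then $a_j\le\kappa$, $\sum_ja_j\le4$, and $\partial_jF$ is $a_j/h$-Lipschitz in coordinate $j$. Taylor expansion about an independent copy of that coordinate, with the moment bounds from (i), gives
$$\mathbb E\operatorname{Var}_jF\le2\,\mathbb E(\partial_jF)^2+Ca_j^2/h^2.$$
By the Efron–Stein inequality, $\operatorname{Var}F\le2\kappa+C\kappa/h^2$. Take $h=\kappa^{1/4}$.

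(iii) Under (A2), we use a martingale representation in the manner of Maurey (see Pisier, 1986). The Clark–Ocone formula gives $z=\int_0^1M_t\,dB_t$ with $\|M_t\|_{op}\le1$. Add $\int_0^1(I-M_tM_t^T)^{1/2}dB'_t$, where $B'$ is an independent Brownian motion. The sum is standard Gaussian and has conditional mean $z$ given $B$. Thus $z\preceq_{cx}\gamma$, and the claim follows by replacing the $z_i$ one at a time.

Under (A1), the coordinates of $\sum_iu_iz_i$ are independent, so it suffices to treat one coordinate $S$. Since $S$ is centered, we must show
$$\mathbb E(\pm S-t)_+\le\mathbb E((1+\eta)\gamma_1-t)_+\quad\text{for all }t\ge0.$$
For $t\ge t_0(\eta)$, integrate the tail bound $\Pr(\pm S>s)\le e^{-s^2/2}$. For $t\le t_0$, Lindeberg replacement gives $\mathsf W_1(S,\mathcal N(0,\operatorname{Var}S))\le C\alpha^{1/3}$. The left side is therefore at most $\mathbb E(\gamma_1-t)_++C\alpha^{1/3}$. For small $\alpha$ this is below the right side throughout $[0,t_0]$. ∎

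Let $\mathcal S$ be the set of laws $\rho$ on $\mathbb R$ with $\int e^{st}\rho(dt)\le e^{4s^2}$ for all real $s$. It is compact for $\mathsf W_1$. Its members have entire characteristic functions $\hat\rho$, so they are determined by $\hat\rho$ on $[-1,1]$. By compactness, for each $\eta>0$ there is $C_\eta$ such that
$$\mathsf W_1(\rho,\rho')\le\eta+C_\eta\int_{-1}^1|\hat\rho-\hat\rho'|\qquad(\rho,\rho'\in\mathcal S).\tag{5}$$

### B.2 Gaussian Processes

We use the following standard facts (Boucheron et al., 2013; Talagrand, 2014, Chapter 2).

- *Concentration.* If $\mathcal K$ lies in the centered ball of radius $\rho$, then $\sup_{w\in\mathcal K}\langle w,\gamma\rangle-W(\mathcal K)$ has moment generating function at most $e^{s^2\rho^2/2}$.
- *Sudakov's inequality.* A set $\mathcal K$ is covered by at most $\exp(CW(\mathcal K)^2/\rho^2)$ balls of radius $\rho$. Also $\operatorname{diam}\mathcal K\le\sqrt{2\pi}\,W(\mathcal K)$.
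- *Majorizing measures.* A finite set $\mathcal K$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(w,T_j)\le CW(\mathcal K)$ for all $w\in\mathcal K$.

### B.3 Ghirlanda–Guerra Identities

Let $G$ be a random probability measure on a finite subset $V$ of a unit sphere, and write $G(F)=\int F\,dG$. Given $G$, draw independent *replicas* $v^1,v^2,\dots$ from it. Their *overlaps* are $R_{ll'}=\langle v^l,v^{l'}\rangle$. Expectations are over both $G$ and the replicas. Put $\chi(G)=\mathbb E(1-R_{12})$.

The Ghirlanda–Guerra identities are
$$m\,\mathbb E[F\psi(R_{1,m+1})]=\mathbb EF\;\mathbb E\psi(R_{12})+\sum_{l=2}^m\mathbb E[F\psi(R_{1l})].\tag{6}$$
Let $\Delta_p(G)$ be the supremum of the absolute error in (6) for $\psi(t)=t^p$, over all $m\ge1$ and all functions $F(v^1,\dots,v^m)$ with $|F|\le1$. Put $\Delta(G)=\sum_{p\ge1}8^{-p}\Delta_p(G)$.

Let $g_p$ be independent centered Gaussian processes on $V$ with covariance $\langle v,v'\rangle^p$. Let $\xi_p$ be independent and uniform on $[1,2]$, and put $h=\sum_{p\ge1}2^{-p}\xi_pg_p$. The next lemma is the usual perturbation argument (Panchenko, 2013b, Section 3.2). We include the proof to record that it is uniform in the base measure and in $F$.

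**Lemma 2.** *Let $\nu$ be a deterministic probability measure on $V$, and let $s\ge1$. For fixed $\xi$, let $G_\xi\propto e^{sh}\nu$. Then $\mathbb E_\xi\Delta(G_\xi)\le C/\sqrt s$.*

*Proof.* Fix $p$ and the parameters other than $t=\xi_p$. Put $a=s2^{-p}$ and $\theta(t)=\log\nu(e^{sh})$ for $t\in[0,3]$. The Gaussian Poincaré inequality gives $\operatorname{Var}\theta\le3s^2$. Differentiation and Gaussian integration by parts give
$$\theta'=aG(g_p),\qquad\theta''=a^2\operatorname{Var}_Gg_p,\qquad\mathbb E\theta'=a^2t(1-\mathbb ER_{12}^p)\in[0,6a^2].$$
In particular $\int_1^2\mathbb E\operatorname{Var}_Gg_p\,dt\le6$. By convexity, for $0<b\le1$,
$$\mathbb E|\theta'(t)-\mathbb E\theta'(t)|\le\mathbb E\theta'(t+b)-\mathbb E\theta'(t-b)+6s/b.$$
With $b=s^{-1/2}$, the integral of the right side over $[1,2]$ is at most $18s^{3/2}$. Hence
$$\int_1^2\mathbb E|g_p(v^1)-\mathbb Eg_p(v^1)|\,dt\le C2^p\sqrt s.$$
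Another integration by parts shows that $|\operatorname{Cov}(F,g_p(v^1))|$ is $at$ times the absolute error in (6). Thus $\mathbb E_\xi\Delta_p\le C4^p/\sqrt s$. ∎

We cite two structural results. For words $a,b$, let $a\wedge b$ be the length of their common prefix.

**Theorem 3** (Panchenko, 2013a, Theorem 1, with the Dovbysh–Sudakov representation). *Suppose that a limit in law of overlap arrays satisfies (6) for all $m$, all bounded measurable $\psi$, and all bounded measurable functions $F$ of the overlaps of the first $m$ replicas. Then $R_{12}\ge\min(R_{13},R_{23})$ almost surely.*

**Theorem 4** (Ruelle cascades; Panchenko, 2013b, Chapter 2). *Given $0<t_1<\dots<t_k<1$, there are random weights $(\omega_\alpha)_{\alpha\in\mathbb N^k}$, summing to one, with the following properties.*

*(i) For replicas $\alpha^l$ drawn from these weights, the array $\alpha^l\wedge\alpha^{l'}$ satisfies (6) for functions of the array, and $\Pr(\alpha^1\wedge\alpha^2<i)=t_i$.*

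*(ii) Attach i.i.d. marks, independent of the weights, to the nonempty words of length at most $k$. Let $Y_k$ be a bounded function of the $k$ marks along a path. Define $Y_{i-1}=t_i^{-1}\log\mathbb E_ie^{t_iY_i}$, where $\mathbb E_i$ integrates the $i$-th mark. Then $\mathbb E\log\sum_\alpha\omega_\alpha e^{Y_k(\alpha)}=Y_0$.*

For $k=0$ there is a single weight, and both statements are trivial.

## C Proof of Theorem 1

Replacing $\mathcal K$ by $A^T\mathcal K$ and $f$ by $f/H$, we assume that $x=z$ and $H=1$. Write $f=\varphi^2$ with $\varphi\ge0$. In Sections C.1–C.4 we also assume $\varphi\le1$.

### C.1 From Gibbs Measures to Finite Trees

**Definition 2.** An *$(r,N)$-tree* $\mathcal T$ in $V$ consists of a depth $1\le D\le r$, numbers
$$1/r\le t_1<\dots<t_D=1,\qquad-1\le q_0\le\dots\le q_D=1,$$
and vectors $v_a\in V$ for $a\in[N]^D$, such that $|\langle v_a,v_b\rangle-q_{a\wedge b}|\le1/N$. Put
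$$\chi(\mathcal T)=\sum_{i=1}^Dt_i(q_i-q_{i-1}).$$
Given $\Psi:V\to\mathbb R$, set $Y_a=\Psi(v_a)$ at the leaves. At a node $u$ of depth $i-1$, set
$$Y_u=t_i^{-1}\log\operatorname{avg}_{u'}e^{t_iY_{u'}},$$
where the average is over the children of $u$. Let $Y_{\mathcal T}(\Psi)$ be the value at the root.

It is essential in the next lemma that the depth bound $r$ does not depend on the precision $1/N$.

**Lemma 3.** *For all $\beta,\eta>0$ there are $r$ and $N_0$ such that, for each $N\ge N_0$, some $\delta>0$ has the following property. If $\Delta(G)\le\delta$, there is a random $(r,N)$-tree $\mathcal T$ in $V$ with $|\mathbb E\chi(\mathcal T)-\chi(G)|\le\eta$ and*
$$|\mathbb E\log G(e^\Psi)-\mathbb EY_{\mathcal T}(\Psi)|\le\eta\quad\text{for every }\Psi:V\to[-\beta,0].$$

*Proof.* Choose a polynomial $\sum_mc_mt^m$ within $\eta/4$ of $\log t$ on $[e^{-\beta},1]$. Choose $r=N_0\ge2/\eta$ so that $2\sum_m|c_m|m^2/r\le\eta/4$, and fix $N\ge N_0$.

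It suffices to show that every sequence of random measures with $\Delta\to0$ has a subsequence along which the conclusion eventually holds. Pass to a subsequence whose overlap arrays converge in law. By polynomial approximation the limit satisfies (6), so it is ultrametric by Theorem 3.

*Step 1: patterns.* Partition $[-1,1]$ into finitely many intervals of length at most $1/N$, whose interior endpoints are not atoms of the limiting law of $R_{12}$. Number the intervals of positive limiting mass $1,\dots,J$ in increasing order, and let $\zeta_1,\dots,\zeta_J$ be their masses. The *level* of a pair of replicas is the number of the interval containing their overlap.

A *pattern* on $m$ points is a symmetric array $\Pi(l,l')\in[J]$, $l\ne l'$, that satisfies the ultrametric inequality of Theorem 3 on every triple. With probability tending to one, the levels of $m$ replicas form a pattern. A *$j$-cluster* of $\Pi$ is a class of the equivalence relation "$l=l'$ or $\Pi(l,l')\ge j$". The $(J+1)$-clusters are singletons.

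An extension $\Pi'$ of $\Pi$ to $m+1$ points is specified by the largest level $j$ of the new point and the $j$-cluster $B$ on which that level is attained. Suppose that $B$ splits into $(j+1)$-clusters $B_1,\dots,B_b$, and choose $l\in B$ and $l_i\in B_i$. Whenever the levels form a pattern,
$$1_{\Pi'}=1_\Pi\Big(1\{\operatorname{level}(l,m+1)\ge j\}-\sum_{i=1}^b1\{\operatorname{level}(l_i,m+1)\ge j+1\}\Big).$$

Approximate these indicators by polynomials in $L^1$ of the limiting overlap law. Since the endpoints are not atoms, (6) holds for them with error $o(1)$, uniformly over $|F|\le1$. The first indicator contributes the factor $(|B|-\zeta_{<j})/m$, and the others contribute $(|B_i|-\zeta_{\le j})/m$. Thus, uniformly over functions $|F|\le1$ of the first $m$ replicas,
$$\mathbb E[F1_{\Pi'}]=p_\zeta(\Pi'|\Pi)\,\mathbb E[F1_\Pi]+o(1),\qquad p_\zeta(\Pi'|\Pi)=\frac{b\,\zeta_{\le j}-\zeta_{<j}}m>0.\tag{7}$$

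Iterating (7) has two consequences. The probability of each pattern converges to a positive number $P_\zeta(\Pi)$, which is a product of factors $p_\zeta$. Also, if $\Pi$ is the restriction of a larger pattern $\Pi^*$ to some of its points, and $|F|\le1$ depends only on those replicas, then uniformly in $F$,
$$\mathbb E[F\mid\Pi^*]=\mathbb E[F\mid\Pi]+o(1).\tag{8}$$

*Step 2: keeping few levels.* The formula for $p_\zeta$ makes sense for every probability vector $\zeta$ on $[J]$, and it is nonnegative and linear in $\zeta$. It also sums to one over $\Pi'$. Indeed, if $n_j$ is the number of $j$-clusters, then $\sum_j(n_{j+1}\zeta_{\le j}-n_j\zeta_{<j})=m$.

It follows that $P_\zeta$, on $m$ points, is the image of $\zeta^{\otimes(m-1)}$ under a Markov kernel that does not depend on $\zeta$. Let $\hat\zeta$ be the empirical law of $r$ independent draws from $\zeta$. Sampling $m-1$ times from $\hat\zeta$ reuses one of these draws with probability at most $m^2/r$. Hence
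$$\|\mathbb EP_{\hat\zeta}-P_\zeta\|_{TV}\le m^2/r.\tag{9}$$

*Step 3: the tree.* Let $j_0<\dots<j_{D-1}$ be the support of $\hat\zeta$. Put $t_i=\hat\zeta_{\le j_{i-1}}$, and for $i<D$ let $q_i$ be the left endpoint of interval $j_i$. Given $\hat\zeta$, draw $(v_a)_{a\in[N]^D}$ from the law of $N^D$ replicas conditioned on the pattern $\Pi^*(a,b)=j_{a\wedge b}$. This defines an $(r,N)$-tree.

Summation by parts gives $\chi(\mathcal T)=\sum_{i<D}\hat\zeta_{j_i}(1-q_i)$. Therefore $|\mathbb E\chi(\mathcal T)-\chi(G)|\le1/N+o(1)$.

*Step 4: matching moments.* Given $\hat\zeta$, take an independent cascade with parameters $t_1,\dots,t_{D-1}$ and with marks uniform on $[N]$. Draw $\alpha$ from the cascade, read the marks along its path, and append a fresh uniform letter. This produces a leaf $a\in[N]^D$. Let $\Gamma$ be the law of $v_a$ given the tree, the weights and the marks. By Theorem 4(ii) and $t_D=1$,
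$$\mathbb E\log\Gamma(e^\Psi)=\mathbb EY_{\mathcal T}(\Psi).$$

Now make $m$ such draws. By Theorem 4(i) and the computation leading to (7), the pattern $(j_{\alpha^l\wedge\alpha^{l'}})$ has law $P_{\hat\zeta}$. Outside an event of probability at most $m^2/N$, we have $a^l\wedge a^{l'}=\alpha^l\wedge\alpha^{l'}$ for all $l\ne l'$. In that case the leaves are distinct, and $\Pi^*$ restricts to this pattern on them.

Apply (8) to $F=\prod_{l\le m}e^{\Psi(v^l)}\in[0,1]$, and then apply (9). Uniformly in $\Psi$,
$$\big|\mathbb E[\Gamma(e^\Psi)^m]-\mathbb E[G(e^\Psi)^m]\big|\le m^2/r+m^2/N+o(1).$$
The choice of the polynomial and of $r$ finishes the proof. ∎

### C.2 The Effect of One Sample

Call $V$ *$\delta$-homogeneous* if the laws of $\langle v,z\rangle$, $v\in V$, are within $\mathsf W_1$ distance $\delta$ of each other. Write $f_v=f(\langle v,z\rangle,y)$.

**Lemma 4.** *Fix $\beta\ge1$, $r$ and $\eta>0$. The following holds for all $N$ large enough and $\delta$ small enough, depending only on these parameters. If $V$ is $\delta$-homogeneous, $L\ge\ell^2$ on $V$, and $\mathcal T$ is a deterministic $(r,N)$-tree in $V$, then*
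$$\mathbb E_{z,y}\,Y_{\mathcal T}(v\mapsto-\beta f_v)\le-\frac{\beta\ell^2}{1+2\beta\chi(\mathcal T)}+\eta.$$

*Proof.* Here $o(1)$ tends to zero as $N\to\infty$ and $\delta\to0$, uniformly in everything except $\beta$ and $r$. For random quantities the convergence is in $L^1$.

*Step 1: concentration over descendants.* Let $m_u$ be the average of the vectors at the leaves below $u$, and put $X_u=\langle m_u,z\rangle$. For any nodes $u,u'$, independent uniform leaves $a$ below $u$ and $b$ below $u'$ satisfy $a\wedge b=u\wedge u'$ with probability at least $1-1/N$. Hence
$$|\langle m_u,m_{u'}\rangle-q_{u\wedge u'}|\le3/N.\tag{10}$$

Fix a node $u$ that is not a leaf, and choose one node $u'$ in each of its $N$ child subtrees. The vectors $m_{u'}-m_u$ have norm at most $2$. By (10), their pairwise inner products are at most $12/N$ in absolute value. Their Gram matrix thus has norm at most $16$, and Lemma 1(ii) applies with $\kappa=16/N$. Averaging over the choices gives
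$$\operatorname{Var}\big(\operatorname{avg}_{u'}\psi_{u'}(X_{u'}-X_u)\big)\le C/\sqrt N.\tag{11}$$
Here $u'$ runs over all descendants of $u$ at any one depth, and the $\psi_{u'}$ are arbitrary 1-Lipschitz functions.

*Step 2: uniformity over losses.* Let $\mathcal L$ be the set of 1-Lipschitz functions $\psi:\mathbb R\to[0,1]$. Let $\rho_u$ be the law of $X_a-X_u$, where $a$ is a uniform leaf below $u$, independent of $z$. For a $\beta$-Lipschitz function $\Lambda$ on $[0,1]$, put
$$S(\psi)=\operatorname{avg}_{u'}\Lambda\Big(\int\psi(X_{u'}-X_u+t)^2\rho_{u'}(dt)\Big),\qquad\bar S(\psi)=\mathbb ES(\psi),$$
with $u'$ as in (11). We claim that
$$\sup_{\psi\in\mathcal L}|S(\psi)-\bar S(\psi)|=o(1).\tag{12}$$

For each fixed $\psi$ this follows from (11). The set $\mathcal L$ is totally bounded in the norm $\sup_t|\psi(t)|/(1+|t|)$. In this norm, $S$ has Lipschitz constant at most $2\beta(3+\operatorname{avg}_{u'}|X_{u'}-X_u|)$, whose expectation is at most $10\beta$. A finite net therefore proves (12). In particular, (12) may be used with a function $\psi$ that depends on $(z,y)$.

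*Step 3: consistency of the laws.* For a child $u'$ of $u$, let $\nu_{u'}$ be the law of $X_{u'}-X_u$. We claim that, averaging over children,
$$\operatorname{avg}_{u'}\mathsf W_1(\nu_{u'}*\rho_{u'},\rho_u)=o(1).\tag{13}$$

Let $p_u(s)=\mathbb Ee^{\mathrm isX_u}$ for $|s|\le1$. Since $\mathbb EX_u^2\le1$, we have $|p_u|\ge1/2$. Apply (11) to the real and imaginary parts of $t\mapsto c_{u'}e^{\mathrm ist}$, with arbitrary phases $c_{u'}$. The Cauchy–Schwarz inequality and a suitable choice of phases give
$$\operatorname{avg}_{u'}\big|p_{u'}(s)-p_u(s)\,\mathbb Ee^{\mathrm is(X_{u'}-X_u)}\big|=o(1).\tag{14}$$

By homogeneity, all leaves have characteristic functions within $\delta$ of one function $p$ on $[-1,1]$. So (14), applied to leaves, gives $p_u\hat\rho_u=p+o(1)$. This relation also holds when $u$ is itself a leaf. Applying (14) to children, we obtain
$$\tfrac12\operatorname{avg}_{u'}|\hat\nu_{u'}\hat\rho_{u'}-\hat\rho_u|\le\operatorname{avg}_{u'}\big(|p_u\hat\nu_{u'}-p_{u'}|+|p_{u'}\hat\rho_{u'}-p_u\hat\rho_u|\big)=o(1).$$
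The laws in (13) belong to $\mathcal S$ by Lemma 1(i), so (5) proves the claim.

*Step 4: recursion.* Define
$$E_u=\int\varphi(X_u+t,y)^2\rho_u(dt),\qquad b_D=\beta,\qquad b_{i-1}^{-1}=b_i^{-1}+2t_i(q_i-q_{i-1}).$$
We show by backward induction that $Y_u\le-b_iE_u+o(1)$ at every node of depth $i$. At the leaves this is an equality.

Let $u$ have depth $i-1$, and put $\theta=t_ib_i\le\beta$. Define $S$ using the children of $u$ and $\Lambda(t)=e^{-\theta t}$. For deterministic $\psi\in\mathcal L$, the function $s\mapsto(\int\psi(s+t)^2\rho_{u'}(dt))^{1/2}$ is 1-Lipschitz. Lemma 1(i), followed by (10) and (13), gives
$$\bar S(\psi)\le\operatorname{avg}_{u'}\exp\Big(-\frac{\int\psi^2\,d(\nu_{u'}*\rho_{u'})}{\theta^{-1}+2\|m_{u'}-m_u\|^2}\Big)=\exp\Big(-t_ib_{i-1}\int\psi^2d\rho_u\Big)+o(1),$$
uniformly in $\psi$.

Now take $\psi=\varphi(X_u+\cdot\,,y)$. The induction hypothesis and (12) give
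$$e^{t_iY_u}\le S(\psi)+o(1)\le e^{-t_ib_{i-1}E_u}+o(1).$$
The last exponential is at least $e^{-\beta}$, and $t_i\ge1/r$. Taking logarithms completes the induction.

At the root $\varnothing$ we have $b_0=\beta/(1+2\beta\chi(\mathcal T))$. Apply (12) to the leaves, with $\Lambda(t)=t$ and $\psi=\varphi(X_\varnothing+\cdot\,,y)$. This gives $E_\varnothing=\operatorname{avg}_af_{v_a}+o(1)$, so $\mathbb EE_\varnothing\ge\ell^2-o(1)$. ∎

**Lemma 5.** *For each $\beta\ge1$ there is $\delta>0$ with the following property. Suppose that $V$ is $\delta$-homogeneous, $L\ge\ell^2$ on $V$, $\Delta(G)\le\delta$, and $(z,y)$ is independent of $G$. Then for every $c\in[0,1]$,*
$$\mathbb E\log G(e^{-\beta f_v})-2\beta^2c^2\chi(G)\le-\beta(2c\ell-c^2)+1.$$

*Proof.* Put $\eta=1/(2+2\beta^2)$. Take $r$ from Lemma 3, then $N$ large enough for Lemmas 3 and 4, and then $\delta$ small enough for both. The tree in Lemma 3 does not depend on $\Psi$. We may therefore take $\Psi(v)=-\beta f_v$, integrate over $(z,y)$, and apply Lemma 4 to each realization of the tree. Finally, use
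$$\frac{\ell^2}{1+2\beta\chi(\mathcal T)}\ge2c\ell-c^2(1+2\beta\chi(\mathcal T))$$
and $\mathbb E\chi(\mathcal T)\le\chi(G)+\eta$. ∎

### C.3 Classes of Exponential Size

**Lemma 6.** *Let $\eta>0$ and $M\ge1$, and let $n$ be large enough in terms of $\eta$ and $M$. Suppose that $V$ lies in the unit ball, $\log|V|\le Mn$, and $L\ge\ell^2$ on $V$. Then with probability at least $1-\eta$,*
$$\min_V\sqrt{\hat L}\ge\ell-W(V)/\sqrt n-\eta.$$

*Proof.* Replace $v$ by $(v,\sqrt{1-\|v\|^2})$ and $z$ by $(z,0)$. This preserves the predictions and assumption (A), and increases the width by at most $1$. So we may assume that $V$ lies on the unit sphere.

Put $c=(\ell-W(V)/\sqrt n)_+\le1$. Fix $\beta\ge1$ and take $\delta$ from Lemma 5. Since $\mathcal S$ is compact, $V$ splits into $\delta$-homogeneous parts whose number is bounded in terms of $\delta$. Let $V'$ be one of them.

Let $N_t$ be an independent Poisson variable with mean $tn$, and let $h$ be the perturbation of Lemma 2. For $t\in[0,1]$ define
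$$\Phi(t)=\mathbb E\log\sum_{v\in V'}\exp\Big(-\beta\sum_{i\le N_t}f(\langle v,z_i\rangle,y_i)+2\beta c\sqrt{n(1-t)}\,\langle v,\gamma\rangle+sh(v)\Big).$$
Let $G$ be the probability measure proportional to the summands. Differentiating the Poisson weights and integrating by parts in $\gamma$ gives, for $0<t<1$,
$$\Phi'(t)/n=\mathbb E\log G(e^{-\beta f_v})-2\beta^2c^2\,\mathbb E(1-R_{12}),$$
where $f_v$ uses a fresh sample.

Condition on $N_t$, the data, $\gamma$ and $\xi$, so that $G$ is random only through the processes $g_p$. By Lemma 2, we can choose $s$, depending only on $\beta$, so that this conditional random measure has $\Delta>\delta$ with probability at most $1/\beta$. On that event the conditional value of the right side is at most $0$. Otherwise Lemma 5 applies. Since $2c\ell-c^2\le1$,
$$\Phi'(t)/n\le-\beta(2c\ell-c^2)+2.$$

At $t=0$, Jensen's inequality in $h$ gives
$$\Phi(0)\le Mn+2\beta c\sqrt n\,W(V)+s^2.$$
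At $t=1$, keep only the summand that minimizes the loss. Since $h$ is centered and $\mathbb E|N_1-n|\le\sqrt n$,
$$\Phi(1)\ge-\beta n\,\mathbb E\min_{V'}\hat L-\beta\sqrt n.$$
Combining the last three displays gives
$$\mathbb E\min_{V'}\hat L\ge c^2-\frac{M+2}\beta-\frac{s^2}{\beta n}-\frac1{\sqrt n}.$$

Choose $\beta$, and then $n$, so that the right side is at least $c^2-\eta^2/2$. Changing one sample changes $\min_{V'}\hat L$ by at most $1/n$. By McDiarmid's inequality, $\min_{V'}\hat L\ge c^2-\eta^2$ except with probability $e^{-n\eta^4/2}$. A union bound over the parts finishes the proof. ∎

### C.4 Arbitrary Bounded Classes

Passing to a net is not enough, because the cells of the net can carry a constant fraction of the width. We show that the cost of the net and the cost of its cells add up to at most the width of the class, up to a small error.

**Lemma 7.** *Let $\eta>0$, and let $n$ be large enough in terms of $\eta$. If $\mathcal K$ lies in the unit ball and $L\ge\ell^2$ on $\mathcal K$, then with probability at least $1-\eta$,*
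$$\inf_{\mathcal K}\sqrt{\hat L}\ge\ell-W(\mathcal K)/\sqrt n-\eta.$$

*Proof.* By continuity and a monotone limit, assume that $\mathcal K$ is finite. Since $\ell\le1$, we may also assume $W(\mathcal K)\le\sqrt n$.

Fix an integer $J\ge2$ and put $j_0=\lceil\log_2n\rceil$. By the majorizing measure theorem, each $w\in\mathcal K$ can be assigned an index $j\in[j_0,j_0+J)$ and a point $v\in T_j$ with
$$\|w-v\|\le\rho_j:=C\sqrt n\,2^{-j/2}/J.$$
Let $\mathcal K_{j,v}$ be the resulting nonempty cells, and put $\omega_{j,v}=W(\mathcal K_{j,v}-v)\in[0,\sqrt n]$. For $0\le k\le J$, let $V_{j,k}$ be the set of centers $v$ with $k\le J\omega_{j,v}/\sqrt n<k+1$.

*The widths add.* By Gaussian concentration,
$$\mathbb E\max_v\Big(\omega_{j,v}-\sup_{w\in\mathcal K_{j,v}}\langle w-v,\gamma\rangle\Big)\le\rho_j\sqrt{2\log|T_j|}\le C\sqrt n/J.$$
Write $\langle w,\gamma\rangle=\langle v,\gamma\rangle+\langle w-v,\gamma\rangle$ and maximize first within each cell. For every $v\in V_{j,k}$ we obtain
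$$W(V_{j,k})+\omega_{j,v}\le W(\mathcal K)+C\sqrt n/J.\tag{15}$$

*The centers.* We have $V_{j,k}\subseteq\mathcal K$ and $\log|V_{j,k}|\le2^Jn$. Apply Lemma 6 to each of these at most $J(J+1)$ sets. For large $n$, with probability at least $1-\eta/2$, all $j,k$ and $v\in V_{j,k}$ satisfy
$$\sqrt{\hat L(v)}\ge\ell-W(V_{j,k})/\sqrt n-1/J.\tag{16}$$

*The cells.* Let $U$ be the set of $u\in(J\sqrt n)^{-1}\mathbb Z^n$ with $\|u\|\le1+1/J$ and $\|u\|_\infty\le J/\sqrt n$. Then $|U|\le(3J^2)^n$. Put
$$S_{j,v}(u)=\sup_{w\in\mathcal K_{j,v}}\Big\langle w-v,\sum_iu_iz_i\Big\rangle.$$
For large $n$, Lemma 1(iii) gives $\sum_iu_iz_i\preceq_{cx}(1+1/J)^2\gamma$ for all $u\in U$. The exponential of a positive multiple of the supremum is a convex function of this sum. Gaussian concentration therefore gives
$$\Pr\big(S_{j,v}(u)>\omega_{j,v}+3\sqrt n/J+t\big)\le\exp\big(-t^2/(32\rho_j^2)\big).$$
For each $j$ there are at most $(6J^2)^{2^j}$ pairs $(v,u)$. Thus with probability at least $1-2e^{-n}$, all $j,v,u$ satisfy
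$$S_{j,v}(u)\le\omega_{j,v}+C\sqrt{n\log J}/J.$$

Let $w\in\mathcal K_{j,v}$, and suppose that $\hat L(v)\ge J^{-2}$. The unit vector with entries $a_i=\varphi(\langle v,z_i\rangle,y_i)/(n\hat L(v))^{1/2}$ satisfies $0\le a_i\le J/\sqrt n$. The Lipschitz property and Cauchy–Schwarz give
$$\sqrt{n\hat L(v)}\le\sqrt{n\hat L(w)}+\sum_ia_i|\langle w-v,z_i\rangle|.$$
Round each $a_i$ up to the grid and attach the sign of $\langle w-v,z_i\rangle$. The resulting vector lies in $U$. Hence
$$\sqrt{\hat L(w)}\ge\sqrt{\hat L(v)}-\omega_{j,v}/\sqrt n-C\sqrt{\log J}/J.\tag{17}$$
This inequality is trivial if $\hat L(v)<J^{-2}$.

Combine (15), (16) and (17), and choose $J$ large in terms of $\eta$. ∎

### C.5 Completing the Proof

We now drop the assumption $\varphi\le1$. We may assume that $W=W(\mathcal K)$ is finite. Put $\eta=\epsilon^2/100$.

*Slicing.* Only predictors with $\sqrt{L(w)}>W/\sqrt n$ need attention. The function $\sqrt L$ is 1-Lipschitz, and $\operatorname{diam}\mathcal K\le\sqrt{2\pi}\,W$. On these predictors, $\sqrt L$ therefore varies by a factor of at most $1+\sqrt{2\pi n}$. Split them into $O(\eta^{-1}\log n)$ slices of the form $\ell\le\sqrt L\le(1+\eta)\ell$, with $\ell>0$ and $\ell\ge W/\sqrt n$.

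Fix a slice. Replacing $w$ by $w/\ell$ and $\varphi(t,y)$ by $\varphi(\ell t,y)/\ell$, we may assume $\ell=1$. Then $W\le\sqrt n$, and $1\le L\le2$ on the slice.

*Truncation.* Put $\varphi_0=\min(\varphi,\sqrt{2\tau})$, and let $L_0$ and $\hat L_0\le\hat L$ be the errors for the loss $\varphi_0^2$. By (B), $L_0\ge1-\epsilon/2$ on the slice.

*Recentering.* By Sudakov's inequality, the slice is covered by at most $\exp(\eta^2n/(4\tau^2))$ balls of radius $\rho=C\tau/\eta\ge\sqrt{2\tau}$. Let $\mathcal B$ be the part of the slice in one such ball, with center $w^\circ$. Since labels are unrestricted, we may regard $(y,z)$ as the label. Apply Lemma 7 to the class $(\mathcal B-w^\circ)/\rho$ and the square-root loss
$$t\mapsto\varphi_0(\rho t+\langle w^\circ,z\rangle,y)/\rho,$$
which is 1-Lipschitz and takes values in $[0,1]$. Take the accuracy in that lemma small enough in terms of $\eta$ and $\rho$. For $n\ge n_0(\epsilon,\tau)$ we obtain
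$$\mathbb E\inf_{\mathcal B}\hat L_0\ge a^2-\eta,\qquad a=\big(\sqrt{1-\epsilon/2}-W/\sqrt n\big)_+.$$

*Union bound.* By McDiarmid's inequality, $\inf_{\mathcal B}\hat L_0\ge a^2-2\eta$ except with probability $\exp(-\eta^2n/(2\tau^2))$. Summing over balls and slices, the total failure probability is at most
$$O(\eta^{-1}\log n)\exp(-\eta^2n/(4\tau^2)).$$
After increasing $n_0$, this is at most $e^{-\lambda n}$. On the complementary event, every $w$ in the slice satisfies
$$\sqrt{\hat L(w)}+\frac W{\sqrt n}\ge\sqrt{1-\epsilon/2}-\sqrt{2\eta}\ge(1+\eta)\sqrt{1-\epsilon}\ge\sqrt{(1-\epsilon)L(w)}.$$
The middle inequality uses $\sqrt{1-\epsilon/2}-\sqrt{1-\epsilon}\ge\epsilon/4$. This proves Theorem 1. ∎

## D Proofs of the Corollaries

*Proof of Corollary 1.* Put $h=3Me^{-\lambda n/(2k+4)}$. The claim is trivial unless $h<M$ and $C(w)\le M\sqrt n$. In particular, we may assume $k\le n$.

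Round $A^T(I-Q)w$ to an $h$-net of the radius-$M$ ball in the range of $A^T(I-Q)$. Round $\langle w,\mu\rangle+b$ toward zero to a multiple $m$ of $h$. Round $C(w)/\sqrt n$ up to a multiple $r$ of $h$. There are at most $(3M/h)^{k+2}=e^{\lambda n/2}$ outcomes.

The vectors $w$ with a given outcome form a class with $W_\Sigma\le r\sqrt n+h\sqrt k$. Apply Theorem 1 to this class, the features $x-\mu$, and the loss $f(\cdot+m,y)$, and take a union bound. Rounding the mean changes each of $\sqrt L$ and $\sqrt{\hat L}$ by at most $\sqrt H\,h$. The total additional error is at most $4\sqrt H\,h$. ∎

*Proof of Corollary 2.* We use the interpolant constructed by Zhou et al. (2023). Let $X$ be the design matrix and let $s_i\in\{\pm1\}$ be the sign of $\langle w^\sharp,x_i\rangle$. Add to $w^\sharp$ the minimal norm solution of $Xw=(s_iy_i-\langle w^\sharp,x_i\rangle)_{i\le n}$. This shows that
$$\|\hat w\|_2\le\|w^\sharp\|_2+\sqrt{n\hat L(w^\sharp)/\lambda_{\min}(XX^T)}.$$

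Put $R=\operatorname{Tr}(\Sigma_2)^2/\operatorname{Tr}(\Sigma_2^2)$. Obtain $\Sigma_3$ from $\Sigma_2$ by deleting the eigenvalues above $\operatorname{Tr}(\Sigma_2)/\sqrt{nR}$. Both the deleted trace and $n\|\Sigma_3\|_{op}$ are at most $\sqrt{n/R}\operatorname{Tr}\Sigma_2$. The standard bound on the smallest singular value of a Gaussian matrix gives
$$\lambda_{\min}(XX^T)^{1/2}\ge\sqrt{\operatorname{Tr}\Sigma_3}-O_P\big(\sqrt{n\|\Sigma_3\|_{op}}\big)=(1-o_P(1))\sqrt{\operatorname{Tr}\Sigma_2}.$$
Also $\hat L(w^\sharp)=L(w^\sharp)+o_P(1)$ by Chebyshev's inequality.

Apply Corollary 1 with the Euclidean norm, $A=\Sigma^{1/2}$, and the orthogonal projection $Q$ that removes the top $k$ eigenvectors. Then $C(\hat w)/\sqrt n\le\sqrt{L(w^\sharp)}+o_P(1)$. With probability tending to one, $\hat w$ satisfies the range conditions for some $M=n^{O(1)}$. The additive term vanishes because $k\log n=o(n)$. Since $\epsilon$ is arbitrary, the claim follows. ∎

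## E The Optimal Constant

*Proof of Theorem 2.* If $\sigma\ge\sigma(\pi)$, then $z=x/\sigma$ satisfies (A1), and Theorem 1 applies with $A=\sigma I$.

The converse is a large deviation argument in the spirit of Gozlan (2009). Fix a 1-Lipschitz $\varphi\ge0$ and a law $\nu$ for which $\kappa=\mathrm{KL}(\nu\|\pi)$ and $\mathbb E_\nu\varphi^2$ are finite. For $\eta>0$, take
$$f=\varphi^2,\qquad d=\lceil e^{n(\kappa+2\eta)}\rceil,\qquad\mathcal K=\{e_1,\dots,e_d\}.$$
All these predictors have the same integrable loss distribution. So for every $\epsilon$, (B) holds with some $\tau$ independent of $n$.

By change of measure and the law of large numbers, for large $n$ each coordinate satisfies $\hat L(e_j)\le\mathbb E_\nu\varphi^2+\eta$ with probability at least $e^{-n(\kappa+\eta)}$. The coordinates are independent, so with probability tending to one some coordinate does. Since $W(\mathcal K)\le\sqrt{2\log d}$, statement 1 implies
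$$\sqrt{1-\epsilon}\,\|\varphi\|_{L^2(\pi)}\le\sqrt{\mathbb E_\nu\varphi^2+\eta}+\sigma\sqrt{2(\kappa+2\eta)}.$$
Letting $\epsilon,\eta\to0$ gives (2). ∎

*Proof of Proposition 1.* For the Gaussian law, $\sigma\le1$ was noted in Appendix B.1. Lemma 1(i) and scaling give $\sigma(\pi)^2\ge\operatorname{Var}\pi$ for centered $\pi$, so $\sigma=1$.

For random signs, put $l=\log2$. The choice $\varphi(t)=|1+t|$ and $\nu=\delta_{-1}$ in (2) gives $\sigma^2\ge1/l$.

For the upper bound, write $\varphi(\pm1)=m\pm a$ with $|a|\le1$, and put $s=2\theta ma$ and $b=\theta a^2$. Then
$$\log\mathbb Ee^{-\theta\varphi^2}=-\theta\,\mathbb E\varphi^2+\log\cosh s.$$
The function $t\mapsto\log(1+e^t)$ is log-concave, since it is the integral of the log-concave logistic function. Hence $\log(1+e^{2s})\log(1+e^{-2s})\le l^2$, which rearranges to $\log\cosh s\le\sqrt{s^2+l^2}-l$. By the AM–GM inequality,
$$\sqrt{s^2+l^2}-l\le\frac{s^2+l^2}{2(l+2b)}+\frac{l+2b}2-l=\theta\,\mathbb E\varphi^2\,\frac{2b}{l+2b}\le\theta\,\mathbb E\varphi^2\,\frac{2\theta}{l+2\theta}.$$
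This is (4) with $\sigma^2=1/l$.

Finally, let $\pi$ be supported on an interval of length $b$. We use the coupling argument of Marton (1996). Let $r=d\nu/d\pi$, and let $(X,X')$ be a maximal coupling of $\pi$ and $\nu$, so that $\Pr(X\ne X'\mid X)=(1-r(X))_+$. Multiply the inequality $\varphi(X)\le\varphi(X')+b\,1\{X\ne X'\}$ by $\varphi(X)$, take expectations, and apply Cauchy–Schwarz. This gives
$$\|\varphi\|_{L^2(\pi)}\le\|\varphi\|_{L^2(\nu)}+b\,\|(1-r)_+\|_{L^2(\pi)}.$$
The elementary inequality $(1-r)_+^2\le2(r\log r-r+1)$ now gives (2) with $\sigma=b$. ∎
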